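\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{The detection boundary for residual market microstructure noise when the explicative part is an unknown function of exogenous limit order book variables}
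\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how small a residual noise can be detected when the explained part of the market microstructure noise is an unknown function of the limit order book. The efficient price is a semimartingale with bounded drift and variance rate, sampled at $n$ regular times. The pairs formed by the book and the noise are i.i.d.\ and independent of the price, and the book is coded as a string of bits whose law is comparable to the uniform one. The function is restricted only through bounds $r_j\le 1$ on the variance that the first $j$ bits leave unexplained. For every such sequence of bounds we obtain, up to constants, the minimax detection boundary and the minimax rate for the quadratic variation. Both are expressed through the root of one scalar equation. When $r_j$ decays as a power of the number of states, the boundary has four regimes.
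\end{abstract}

\section{Introduction}
Realized volatility (RV) estimates the quadratic variation of a directly observed price at the rate $n^{-1/2}$. Transaction prices carry market microstructure noise (MMN), and with Gaussian noise of fixed variance the best rate falls to $n^{-1/4}$ \citep{GJ}. Much of the noise, however, comes from things that are recorded, such as the side of the trade in the model of \citet{Roll}. \citet{LXZ} and \citet{Chaker} showed that the fast rate returns when the MMN is a parametric function of variables from the limit order book (LOB).

\smallskip
\citet{CP} asked whether such a description is complete. They work in the model
\begin{equation}\label{model}
\underbrace{Z_i}_{\text{observed price}}=\underbrace{X_{t_i}}_{\text{efficient price}}+\underbrace{\phi(Q_i)}_{\text{explicative part}}+\underbrace{\epsilon_i}_{\text{residual noise}},
\end{equation}
where $Q_i$ is the observed state of the book and $\phi$ is known up to a finite-dimensional parameter. Extending \citet{AX}, they build Hausman tests of $a^2:=\E\epsilon_i^2=0$, which are consistent when $a^2$ is of order $1/n$ or of order one. A rejection does not tell whether the book fails to explain the noise or only the chosen formula does.

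\smallskip
Can the hypothesis itself be tested, with $\phi$ unknown, and how small a residual noise can then be seen? There are two obstacles. First, if no two trades have similar books, any noise is a function of the book, so some restriction on $\phi$ is needed. Second, two trades with similar books are usually far apart in time, and their price difference is dominated by the move of $X$. One needs $\phi$ to recover $X$, and $X$ to learn $\phi$.

\smallskip
We answer the question for regular sampling and i.i.d.\ exogenous information, under the conditions of Section~\ref{sec:model}. The book is coded as a string of bits with a law comparable to the uniform one. We assume that the first $j$ bits leave at most $r_j$ of the variance of $\phi$ unexplained, where $(r_j)$ is \emph{any} nonincreasing sequence in $[0,1]$. About $m_j=n^22^{-j}$ pairs of trades share their first $j$ bits. Our first main result, Theorem~\ref{thm:test}, states that the minimax detection boundary for $a^2$ is
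\begin{equation}\label{intro}
\min_{j:\ 1\lesssim m_j\le n}\Big\{r_j+\frac{v_n}{\sqrt{m_j}}\Big\},\qquad\text{where } v_n \text{ solves }\sum_{j:\ m_j\le n}\frac{m_jv_n^2}{r_j+v_n}=1.
\end{equation}
The upper and lower bounds differ only by constant factors, in front of the minimum and in the cut-off on $m_j$, and these constants do not depend on $(r_j)$.

\smallskip
Formula \eqref{intro} says how much of the informational content of the book can be used. For an arbitrary function of $\log_2n$ bits the boundary is $n^{-3/2}$, the same as when $\phi=0$. For an arbitrary function of a little more than $2\log_2n$ bits, even residual noise of order one escapes every test. For $r_j=2^{-2j/D}$, where $D$ plays the role of a dimension, the boundary changes form at $D=4/3$, $D=2$ and $D=6$.

\smallskip
Our second main result, Theorem~\ref{thm:vol}, states that in the same setting the minimax rate for the quadratic variation is $\sqrt{v_n}$. Under a weak kurtosis condition we deduce a conservative confidence interval that needs no pre-test and no knowledge of $\phi$, $(r_j)$ or $a^2$. For $r_j=2^{-2j/D}$, the rates of both theorems persist, up to logarithms, for geometrically mixing information.

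\smallskip
The closest work with unknown $\phi$ is that of \citet{CHW}, who estimate the explicative part nonparametrically and plug it into a volatility estimator; see also \citet{Cui}. We know of no published detection boundary for that model. Several of our tools are borrowed. In regression without a latent price, matching on covariates is a standard way to estimate an error variance \citep{MSW,RLTV,SGWH,AL}. Hiding an error variance in a rapidly oscillating random regression function is the lower bound device of \citet{WBCL} and \citet{SGWH}. Products of differences over disjoint time intervals are used to measure noise by \citet{LL}. Our volatility estimator applies the correction of \citet{Zhou} to local averages, in the spirit of \citet{JLMPV}. What is new is the treatment of the latent price. For the upper bounds, a recursion between matching and local averaging recovers it with error variance of order $v_n$, without logarithmic loss. For the lower bound on testing, a subcritical random graph argument shows that chains of matched trades carry no more information than \eqref{intro} allows.

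\smallskip
Section~\ref{sec:model} sets out the model. Section~\ref{sec:test} gives the detection boundary and the test. Section~\ref{sec:vol} treats volatility, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}
We observe $(Z_i,Q_i)$ at the times $t_i=i/n$, $i=1,\dots,n$, according to \eqref{model}. We write $U_i=\phi(Q_i)+\epsilon_i$ for the MMN, and drop the index for a generic copy. A constant $L\ge3$ is fixed throughout.

\subsubsection*{The efficient price}
On a space with filtration $(\cF_t)_{t\in[0,1]}$, we have
\begin{equation}\label{X}
X_t=X_0+\int_0^tb_s\,ds+M_t,\qquad |b_t|\le L,\qquad \langle M\rangle_t-\langle M\rangle_s\le L(t-s)\ \text{ for } s\le t,
\end{equation}
where $b$ is progressively measurable and $M$ is a square-integrable martingale started at zero. This allows for stochastic volatility, leverage and jumps of any activity. The volatility need not be smooth or bounded away from zero. We denote the quadratic variation on $(0,t]$ by $[X]_t$.

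\subsubsection*{The information}
The pairs $Y_i=(Q_i,U_i)$ are i.i.d.\ and independent of $\cF_1$. The state $Q$ belongs to $\{0,1\}^{\mathbb N}$, and $Q^{[j]}$ denotes its first $j$ bits. Its law is unknown and satisfies
\begin{equation}\label{Q}
L^{-1}2^{-j}\le\P(Q^{[j]}=q)\le L2^{-j}\qquad\text{for all } j \text{ and } q\in\{0,1\}^j.
\end{equation}
For instance, $d$ variables with joint density between $1/L$ and $L$ on $[0,1]^d$ are coded by interleaving their binary digits. A book with $2^j$ states of comparable probabilities is coded by appending independent fair bits. We write $i\sim_jk$ when $Q_i^{[j]}=Q_k^{[j]}$.

\subsubsection*{The explicative part}
We assume that $\E U^2<\infty$, and $\phi(Q)=\E[U|Q]$. Let
$$R_j(\phi)=\E\Var\big(\phi(Q)\,\big|\,Q^{[j]}\big).$$
A \emph{profile} is a nonincreasing sequence $r=(r_j)_{j\ge0}$ in $[0,1]$, which may depend on $n$. We write $\phi\in\Phi(r)$ if $R_j(\phi)\le r_j$ for all $j$.

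\subsubsection*{The residual noise}
The residual $\epsilon=U-\phi(Q)$ has variance $a^2\ge0$ and satisfies $\E\epsilon^4\le La^4$. Its conditional law may depend on $Q$. Note that $R_j(\phi)+a^2=\E\Var(U|Q^{[j]})$ is the MMN variance left by the best function of $j$ bits. It is the nonparametric counterpart of the unexplained variance in the goodness of fit measure of \citet{CP}.

\section{Tests for the presence of residual noise}\label{sec:test}
\subsection{The detection boundary}
Among the laws of Section~\ref{sec:model}, we test
$$\mathcal H_0:\ \{\phi\in\Phi(r),\ a^2=0\}\qquad\text{against}\qquad\mathcal H_1:\ \{\phi\in\Phi(r),\ a^2\ge\delta\}.$$
The smallest achievable sum of errors, over all tests $\psi$, is
$$\mathrm{Err}_n(r,\delta)=\inf_\psi\Big\{\sup_{\mathcal H_0}\P(\psi=1)+\sup_{\mathcal H_1}\P(\psi=0)\Big\}.$$
Let $j_0=\lceil\log_2n\rceil$ and $m_j=n^22^{-j}$, so that $n/2<m_{j_0}\le n$. Define $v_n=v_n(r)$ as the positive root of
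\begin{equation}\label{v}
\sum_{j\ge j_0}\frac{m_jv^2}{r_j+v}=1.
\end{equation}
The root exists and is unique, because the left side increases continuously from $0$ to $\infty$. Finally, for $0<x\le n/2$, let
\begin{equation}\label{rho}
\rho_n(x)=\min\Big\{r_j+\frac{v_n}{\sqrt{m_j}}\ :\ j\ge j_0,\ m_j\ge x\Big\}.
\end{equation}

\begin{theorem}[Detection boundary]\label{thm:test}
For each $\beta\in(0,1)$ there are $C_0\ge1$ and $n_0$, depending only on $\beta$ and $L$, such that for all $n\ge n_0$ and every profile $r$,
$$\mathrm{Err}_n\big(r,\,C_0\,\rho_n(C_0)\big)\le\beta\qquad\text{and}\qquad\mathrm{Err}_n\big(r,\,C_0^{-1}\rho_n(C_0^{-1})\big)\ge1-\beta.$$
The second inequality holds even if it is known that $X$ is a Brownian motion with unit volatility, that the bits are fair and independent, and that $\epsilon$ is Gaussian and independent of $Q$.
\end{theorem}

\begin{remark}[Meaning of the formulas]
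A time window of length $v$ contains about $m_jv$ trades that share $j$ bits with some other trade. If the efficient price at the other trade is known with error variance $v$, the match gives a reading of the current price with error variance of order $r_j+v$. Equation \eqref{v} says that the total precision $\sum_jm_jv/(r_j+v)$ of these readings is again $1/v$. In \eqref{rho}, the term $r_j$ is the residual noise that $\phi$ can imitate at level $j$. The term $v_n/\sqrt{m_j}$ is the sampling error that price uncertainty causes in $m_j$ comparisons.
\end{remark}

\begin{remark}[The cut-off]
The quantities $\rho_n(C_0)$ and $\rho_n(C_0^{-1})$ differ only in whether the boundedly many levels with $m_j\asymp1$ are admitted. They have the same order whenever $r_{j+1}/r_j$ is bounded away from zero. The cut-off matters only when the profile drops abruptly at those levels, as in Corollary~\ref{cor:states} with about $n^2$ states.
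\end{remark}

\subsection{Two examples}
Consider first $r_j=2^{-2j/D}$. With interleaved digits on $[0,1]^d$ and $D=d/s$, the class $\Phi(r)$ contains every function with $|\phi(q)-\phi(q')|\le\|q-q'\|_\infty^s$, for $0<s\le1$. The upper bounds therefore apply to this H\"older ball. The lower bounds are stated for $\Phi(r)$.

\begin{corollary}[Four regimes]\label{cor:poly}
For fixed $D>0$ and $r_j=2^{-2j/D}$, the orders of $v_n$ and of the detection boundary are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $D\le4/3$ & $4/3\le D\le2$ & $2\le D\le6$ & $D\ge6$\\
\midrule
$v_n$ & $n^{-1}$ & $n^{-1}$ & $n^{-1/2-1/D}$ & $n^{-1/2-1/D}$\\[3pt]
boundary & $n^{-3/2}$ & $n^{-\frac{8}{D+4}}$ & $n^{-\frac{6D+4}{D(D+4)}}$ & $n^{-4/D}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

Residual noise adds about $2na^2$ to the RV of the exactly corrected price $Z_i-\phi(Q_i)$. For $D>4/3$, therefore, no test can exclude a bias that dominates the $n^{-1/2}$ sampling error of RV. For $D>1+\sqrt5$ the boundary exceeds $1/n$, so the small noise alternative of \citet{CP} cannot be detected by any test.

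\smallskip
Next, let $\phi$ be an arbitrary function, with variance at most one, of a book with $\nu$ states.

\begin{corollary}[Many states]\label{cor:states}
Let $\nu$ be a power of two and $r_j=\one\{2^j<\nu\}$. Then, uniformly in $\nu$, the orders are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\nu\le n$ & $n\le\nu\le n^{3/2}$ & $n^{3/2}\le\nu\le n^2/C_0$ & $\nu>C_0n^2$\\
\midrule
$v_n$ & $n^{-1}$ & $\nu n^{-2}$ & $n^{-1/2}$ & $n^{-1/2}$\\[3pt]
boundary & $n^{-3/2}$ & $\nu^{3/2}n^{-3}$ & $\nu^{1/2}n^{-3/2}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The last column shows that some restriction on $\phi$ must be part of the null hypothesis.

\subsection{Construction of the test}\label{sec:constr}
The procedure uses the profile and a constant $A\ge2$, which will depend only on $\beta$ and $L$. Write $v=v_n$, and set
$$\gamma_j=\frac{v}{r_j+v},\qquad\omega=\frac1{2n^2v}.$$
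For $i\ne k$, let $w_{ik}=\gamma_j$ if $Q_i$ and $Q_k$ share exactly $j\ge j_0$ leading bits, and $w_{ik}=0$ if they share fewer than $j_0$. A \emph{block} is a set of consecutive indices. With $n'=\lfloor n/2\rfloor$, the two halves of the sample are $\{i\le n'\}$ and $\{i>n'\}$.

\smallskip
\textbf{Step 1: estimating the price by matching.} A \emph{reference sample} is a set $\cD$ of indices together with price estimates $(\widehat X_k)_{k\in\cD}$. For a block $B$ disjoint from $\cD$, let $W_B=\sum_{i\in B,k\in\cD}w_{ik}$. We call $B$ \emph{usable} if $W_B\ge|B||\cD|\omega/2>0$, and we then define
\begin{equation}\label{Xhat}
\widehat X(B)=\frac1{W_B}\sum_{i\in B,\,k\in\cD}w_{ik}\big(Z_i-Z_k+\widehat X_k\big).
\end{equation}

\textbf{Step 2: building the reference sample.} Let
$$\bar p=\big\lceil\tfrac14\log_2(1/v)\big\rceil,\qquad\ell_p=\lceil A4^pnv\rceil,\qquad N_p=\lfloor n2^{-p-2}/\ell_p\rfloor.$$
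In the first half of the sample, fix disjoint stretches $I_1,\dots,I_{\bar p}$, where $I_p$ consists of $N_p$ consecutive pairs $(B,B')$ of adjacent blocks of length $\ell_p$. They fit, since $|I_p|\le n2^{-p-1}$. Start from $\cD_{\bar p}=I_{\bar p}$ with $\widehat X_k=0$. Then proceed for $p=\bar p-1,\dots,1$. For each pair $(B,B')$ in $I_p$ such that $B$ is usable relative to $\cD_{p+1}$, include $B'$ in $\cD_p$ and set $\widehat X_k=\widehat X(B)$ for $k\in B'$.

\smallskip
\textbf{Step 3: the statistic.} Let $\ell=\ell_0$ and $N=\lfloor n/(12\ell)\rfloor$. In the second half, take $2N$ consecutive triples $(B_u^-,B_u,B_u^+)$ of adjacent blocks of length $\ell$. A triple is usable if both outer blocks $B_u^\pm$ are usable relative to $\cD_1$. In that case, for $i\in B_u$, we have two estimates of the noise, up to a common constant:
$$\widehat U_i^-=Z_i-\widehat X(B_u^-),\qquad\widehat U_i^+=Z_i-\widehat X(B_u^+).$$
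Let $I$ and $I'$ be the unions of the middle blocks of the usable triples with $u\le N$ and $u>N$, respectively. Define
\begin{equation}\label{T}
T_j=\frac1{m_j}\sum_{i\in I,\,k\in I'}\one\{i\sim_jk\}\big(\widehat U_i^--\widehat U_k^-\big)\big(\widehat U_i^+-\widehat U_k^+\big).
\end{equation}
The price errors on the left and on the right are almost uncorrelated. No volatility estimate is therefore needed to center $T_j$. The test takes a level $j$ attaining $\rho_n(C_0)$ and rejects when $T_j>C_1\rho_n(C_0)$, for a constant $C_1$ depending on $\beta$ and $L$.

\section{Volatility estimation}\label{sec:vol}
\subsection{The minimax rate}
Cut the second half of the sample into consecutive blocks of length $\ell$, discarding the remainder. Let $\widehat x_1,\dots,\widehat x_{\bar u}$ be the estimates \eqref{Xhat} of the blocks that are usable relative to $\cD_1$, in time order, and compute
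\begin{equation}\label{QV}
\mathsf q(\widehat x)=\sum_{u=3}^{\bar u-1}(\widehat x_u-\widehat x_{u-1})(\widehat x_{u+1}-\widehat x_{u-2}).
\end{equation}
Repeat the whole construction with the two halves exchanged, and let $\widehat{QV}$ be the sum of the two results. Let $\mathcal P(r)$ be the set of laws of Section~\ref{sec:model} with $R_j(\phi)+a^2\le r_j$ for all $j$. Residual noise is thus allowed.

\begin{theorem}[Minimax rate]\label{thm:vol}
For each $\beta\in(0,1)$ there are $A$, $C$, $c>0$ and $n_0$, depending only on $\beta$ and $L$, such that for all $n\ge n_0$ and every profile $r$,
$$\sup_{\mathcal P(r)}\P\big(|\widehat{QV}-[X]_1|>C\sqrt{v_n}\big)\le\beta,\qquad\inf_{\widetilde{QV}}\sup_{\mathcal P(r)}\P\big(|\widetilde{QV}-[X]_1|>c\sqrt{v_n}\big)\ge\frac13,$$
where the infimum is over all estimators. The lower bound holds even if it is known that $a^2=0$ and that the volatility is constant.
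\end{theorem}

A constant profile $r_j=a^2$ gives the classical rate $n^{-1/2}+(a^2/n)^{1/4}$. The profile $2^{-2j/D}$ gives $n^{-1/2}+n^{-1/4-1/(2D)}$. Testing and estimation have different thresholds. For $4/3<D\le2$, volatility can be estimated at the noiseless rate although the detection boundary is above $n^{-3/2}$. With $n^{3/2}\le\nu\ll n^2$ states, one can test that the book explains the noise, yet knowing this does not improve on the rate $n^{-1/4}$.

\subsection{Inference without a pre-test}
\citet{CP} choose their volatility estimator after testing, and they point out that this may raise the post-selection problem of \citet{LP}. Without LOB data, \citet{DX} give inference that is uniform in the size of the noise. The next result gives a conservative interval that uses the book and is uniform in both $\phi$ and $a^2$. Let $R=R_{j_0}(\phi)+a^2$, which is unknown.

\begin{corollary}\label{cor:ci}
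For $\beta\in(0,1)$, there is an interval computed from the data, $\beta$ and $L$ alone with the following property. Let $n\ge n_0(\beta,L)$, and consider any law of Section~\ref{sec:model} such that
$$R\le1\qquad\text{and}\qquad\E\big(U-\E[U|Q^{[j_0]}]\big)^4\le\sqrt n\,(R+1/n)^2.$$
With probability at least $1-\beta$, the interval contains $[X]_1$ and has length at most $C(\beta,L)\{n^{-1/2}+(R/n)^{1/4}\}$.
\end{corollary}

With $R\le n^{-2/D}+a^2$, this length is at most of the order of the sum of the two rates displayed after Theorem~\ref{thm:vol}, although neither $D$ nor $a^2$ is used.

\subsection{Serially dependent information}
\begin{corollary}\label{cor:mix}
Suppose that $(Y_i)$ is stationary and absolutely regular, with coefficients at most $Le^{-k/L}$ at lag $k$, instead of i.i.d. Keep all other assumptions. Then the lower bounds of Theorems~\ref{thm:test} and~\ref{thm:vol} are unchanged, and the upper bounds hold with $n$ replaced by $\lfloor n/\lceil2L\log n\rceil\rfloor$ in \eqref{v} and \eqref{rho}. In particular, for $r_j=2^{-2j/D}$ the detection boundary and the volatility rate are unchanged up to powers of $\log n$.
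\end{corollary}

\section{Conclusion}\label{sec:concl}
With i.i.d.\ exogenous information, the hypothesis that the book fully explains the noise can be tested without a parametric model. The detection boundary and the volatility rate both follow from the profile of unexplained variance through equation \eqref{v}. Our results concern rates: the constants are not optimized, and the critical value depends on the bound $L$. Exact calibration of the test, and books that react to the efficient price, are not treated here.

\section*{APPENDIX}
\section{Proofs}
\subsection{Conventions}
The letter $K$ denotes a constant depending only on $L$, and $C$ a constant that may also depend on $A$. Both may change from line to line. We take $n$ large, in a way that depends only on $\beta$ and $L$, and we write $v=v_n$.

The left side of \eqref{v} lies between $(n/2)v^2/(1+v)$ and $2nv$, and each of its terms is at most one. Hence, for $j\ge j_0$,
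\begin{equation}\label{vfacts}
\frac1{2n}\le v\le\frac2{\sqrt n},\qquad m_j>2/v\ \Longrightarrow\ r_j>v,\qquad v^{3/2}\le2\Big(r_j+\frac v{\sqrt{m_j}}\Big),
\end{equation}
where the third statement follows from the second. For the upper bounds we assume only that, for some $\alpha\ge0$,
\begin{equation}\label{alpha}
R_j(\phi)+a^2\le r_j+\alpha\quad\text{for all } j\ge j_0,\qquad\text{and we set }\bar v=v+\alpha.
\end{equation}
The sets $\cD_p$, the weights and the usability of blocks depend only on the $Q_i$. For predictable $H$, \eqref{X} gives
\begin{equation}\label{ito}
\E\Big(\int H_s\,dX_s\Big)^2\le K\int\E H_s^2\,ds.
\end{equation}
By independence, this also holds conditionally on the $Y_i$.

\subsection{Estimates for the information part}
Let $V_i$ be a square-integrable function of $Y_i$, and let $i\neq k$. We have
$$\E[\one\{i\sim_jk\}(V_i-V_k)^2]=2\sum_q\P(Q^{[j]}=q)^2\Var(V|Q^{[j]}=q),$$
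so \eqref{Q} yields
\begin{equation}\label{pair}
L^{-1}\,\E\Var(V|Q^{[j]})\le2^{j-1}\,\E[\one\{i\sim_jk\}(V_i-V_k)^2]\le L\,\E\Var(V|Q^{[j]}).
\end{equation}

\begin{lemma}\label{lem:w}
For $i\ne k$, we have $\omega\le\E w_{ik}\le L\omega$ and $\E[w_{ik}^2(U_i-U_k)^2]\le4L\bar v\omega$.
\end{lemma}
\begin{proof}
Equation \eqref{v} reads $\sum_{j\ge j_0}2^{-j}\gamma_j=2\omega$. With the convention $\gamma_{j_0-1}=0$, we have $w_{ik}=\sum_{j\ge j_0}(\gamma_j-\gamma_{j-1})\one\{i\sim_jk\}$. The coefficients are nonnegative, and $\sum_{j\ge j_0}(\gamma_j-\gamma_{j-1})2^{-j}=\omega$. The first claim follows from $2^{-j}\le\P(i\sim_jk)\le L2^{-j}$. For the second, use $w_{ik}^2\le\sum_{j\ge j_0}\gamma_j^2\one\{i\sim_jk\}$, then \eqref{pair} and $\gamma_j(r_j+\alpha)\le\bar v$.
\end{proof}

\begin{lemma}[Matched sums]\label{lem:var}
Let $i$ and $k$ range over two disjoint subsets of $\{1,\dots,n\}$. Let $h_{ik}=h_{ik}(Y_i,Y_k)$ be square-integrable and vanish unless $i\sim_{j_0}k$. Then
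$$\Var\Big(\sum_{i,k}h_{ik}\Big)\le(1+2L)\sum_{i,k}\E h_{ik}^2.$$
\end{lemma}
\begin{proof}
Terms with no common index are independent. For $k\ne k'$, the covariance of $h_{ik}$ and $h_{ik'}$ is that of their conditional means given $Y_i$. Since $\P(i\sim_{j_0}k|Y_i)\le L/n$, the Cauchy--Schwarz inequality gives $\E[h_{ik}|Y_i]^2\le(L/n)\E[h_{ik}^2|Y_i]$. The covariance is thus at most $\frac L{2n}(\E h_{ik}^2+\E h_{ik'}^2)$. Sum over $i,k,k'$, and treat the terms with a common second index in the same way.
\end{proof}

\subsection{Estimates for the efficient price estimator}
For a reference sample $\cD$, let $e_k=\widehat X_k-X_{t_k}$. Let $\bar e$ be the average of the $e_k$ over $\cD$, and $\cE=|\cD|^{-1}\sum_k(e_k-\bar e)^2$. For a usable block we have $\widehat X(B)=\overline X(B)+\eta(B)$, where
$$\overline X(B)=\frac1{W_B}\sum_{i,k}w_{ik}X_{t_i},\qquad\eta(B)=\frac1{W_B}\sum_{i,k}w_{ik}(U_i-U_k+e_k).$$
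Note that $\overline X(B)$ is a convex combination of the prices in $B$.

\begin{lemma}[One step]\label{lem:step}
Let $\cK$ be a $\sigma$-field for which $\cD$ and $(e_k)$ are measurable. Suppose that, given $\cK$, the $Y_i$ with $i\in B\cup\cD$ are i.i.d.\ with their original law. Where $\Lambda:=|B||\cD|\omega>0$, we have
$$\P(B\text{ is not usable}\,|\,\cK)\le\frac K\Lambda,\qquad\E\big[\one\{B\text{ usable}\}(\eta(B)-\bar e)^2\,\big|\,\cK\big]\le\frac{K(\bar v+\cE)}\Lambda.$$
\end{lemma}
\begin{proof}
We work conditionally on $\cK$. By Lemmas~\ref{lem:w} and~\ref{lem:var} and $w_{ik}^2\le w_{ik}$, the sum $W_B$ has mean at least $\Lambda$ and variance at most $K\Lambda$. Chebyshev's inequality gives the first bound.

The sum $\sum_{i,k}w_{ik}(U_i-U_k+e_k-\bar e)$ is centered. Indeed, $w_{ik}(U_i-U_k)$ is antisymmetric in $(Y_i,Y_k)$, the mean $\E w_{ik}$ does not depend on $(i,k)$, and $\sum_k(e_k-\bar e)=0$. By the same two lemmas its variance is at most $K\Lambda(\bar v+\cE)$. Since $W_B\ge\Lambda/2$ on a usable block, the second bound follows.
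\end{proof}

Let $\cA=\cF_{t_{n'}}\vee\sigma(Y_i:i\le n')$. For a block $B$ of length $\ell$ in the second half, call its \emph{output} the usability indicator together with the weights in $\overline X(B)$ and the number $\eta(B)$, all relative to $\cD_1$. The output is a function of $\cA$-measurable variables and of $(Y_i)_{i\in B}$. Hence, given $\cA\vee\cF_1$, the outputs of disjoint blocks are i.i.d., with a law that depends only on $\cA$. Under this law, let $\pi$ be the probability that $B$ is usable. Let $\mu$ and $s^2$ be the mean and the variance of $\eta(B)$ given that $B$ is usable.

\begin{lemma}[Recovery of the price]\label{lem:price}
If $A$ exceeds a constant depending only on $L$ and $n$ is large, the event $G=\{\pi\ge9/10,\ s^2\le A\bar v\}$ satisfies $\P(G^c)\le K/A$.
\end{lemma}
\begin{proof}
By \eqref{vfacts}, $\ell_p\le2A4^pnv$. For $p\le\bar p$ this gives $n2^{-p-2}/\ell_p\ge v^{-1/4}/(64A)\ge1$, and so $N_p\ell_p\ge n2^{-p-3}$. Let $G_p$ be the event that $|\cD_{p'}|\ge N_{p'}\ell_{p'}/2$ for all $p\le p'\le\bar p$. The event $G_{\bar p}$ is sure. On $G_{p+1}$, for $p\ge0$,
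\begin{equation}\label{Lam}
\ell_p|\cD_{p+1}|\omega\ge A4^pnv\cdot n2^{-p-5}\cdot\frac1{2n^2v}=\frac{A2^p}{64}.
\end{equation}
Let $\cK_{\bar p}=\cF_1$. For $p<\bar p$, let $\cK_p$ be generated by $\cF_1$, the $Y_i$ in $I_{p+1}\cup\dots\cup I_{\bar p}$, and the $Y_i$ in the first blocks of the pairs of $I_p$. Then $G_p$, $\cD_p$ and the errors on $\cD_p$ are $\cK_p$-measurable. For $p<\bar p$ the set $\cD_p$ consists of second blocks, whose $Y_i$ are independent of $\cK_p$. So Lemma~\ref{lem:step} applies to $\cD_{p+1}$ with $\cK=\cK_{p+1}$, for any block in $I_p$ or in the second half.

On $G_{p+1}\setminus G_p$, more than half of the first blocks of $I_p$ are not usable. By \eqref{Lam} and Markov's inequality this has probability at most $K/(A2^p)$. Summing over $p$ gives $\P(G_1^c)\le K/A$.

Let $\bar e_p$ and $\cE_p$ refer to $\cD_p$, and put $y_p=\E[\one_{G_p}\cE_p]$. On $G_p$,
$$\cE_p\le\frac2{N_p\ell_p}\sum_{(B,B'):\,B\text{ usable}}\ \sum_{k\in B'}\big\{\overline X(B)-X_{t_k}+\eta(B)-\bar e_{p+1}\big\}^2.$$
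We bound $\overline X(B)-X_{t_k}$ by \eqref{ito} and $\eta(B)-\bar e_{p+1}$ by Lemma~\ref{lem:step}. For $A$ large this gives
$$y_p\le K\frac{\ell_p}n+\frac K{A2^p}(\bar v+y_{p+1})\le KA4^pv+\frac18(\bar v+y_{p+1}).$$
Also $y_{\bar p}\le K|I_{\bar p}|/n\le K2^{-\bar p}$ by \eqref{ito}. Iterating, and using $16^{-\bar p}\le v$, we obtain
$$y_1\le\sum_{p\ge1}8^{1-p}(KA4^pv+\bar v)+K16^{-\bar p}\le KA\bar v.$$

Finally, apply Lemma~\ref{lem:step} to a block of the second half, with \eqref{Lam} for $p=0$. As $G_1$ and $\bar e_1$ are $\cA$-measurable, we get $\E[\one_{G_1}(1-\pi)]\le K/A$ and $\E[\one_{G_1}\pi s^2]\le K(\bar v+y_1)/A\le K\bar v$. Markov's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}: upper bound}
Let $\P^*$ and $\E^*$ be conditional on $\cA$ and on the usability of all the outer blocks $B_u^\pm$. Let $G'$ be the event that $G$ holds and that at least half of the triples are usable, both for $u\le N$ and for $u>N$. On $G$, the triples are conditionally independent and usable with probability at least $0.81$. Since $N\ge1/(48Av)\to\infty$, we have $\P(G'^c)\le K/A$ for large $n$. On $G'$ we have $|I|,|I'|\ge n/48$. Define the infeasible statistic
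$$T_j(V)=\frac1{m_j}\sum_{i\in I,\,k\in I'}\one\{i\sim_jk\}(V_i-V_k)^2.$$
Under $\P^*$, the $Y_i$ of the middle blocks are i.i.d.\ with their original law. Thus \eqref{pair} and Lemma~\ref{lem:var} give, on $G'$ and for $j\ge j_0$,
\begin{equation}\label{TV}
\begin{gathered}
K^{-1}\,\E\Var(V|Q^{[j]})\le\E^*T_j(V)\le K\,\E\Var(V|Q^{[j]}),\\
\Var^*T_j(V)\le Km_j^{-1}\,\E\big(V-\E[V|Q^{[j]}]\big)^4.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:T}
If $j\ge j_0$ and $m_j\ge1$, then on $G'$,
$$\E^*|T_j-T_j(U)|\le C\Big\{r_j+\frac v{\sqrt{m_j}}+\alpha\Big(\frac1{\sqrt{m_j}}+\sqrt v\Big)\Big\}.$$
\end{lemma}
\begin{proof}
\textbf{Step 1.} For $i$ in the middle block of a usable triple $u$, let
$$\xi_i^\pm=X_{t_i}-\overline X(B_u^\pm)-\{\eta(B_u^\pm)-\mu\},\qquad\text{so that }\widehat U_i^\pm=U_i+\xi_i^\pm-\mu.$$
The constant $\mu$ cancels in \eqref{T}. Let $\cG_i$ be generated by $\cF_{t_i}$ and the outputs of the outer blocks that end at or before $i$. Let $\cG_{(u)}$ be this $\sigma$-field at the last index before triple $u$. Then $\xi_i^-$ is $\cG_i$-measurable, and $\xi_i^+$ is known at the end of the triple. Under $\P^*$ the outputs are independent of each other and of $\cF_1$, and a triple lasts at most $Cv$. So \eqref{X} and $s^2\le A\bar v$ give
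\begin{equation}\label{xi}
\begin{aligned}
\E^*[(\xi_i^-)^2|\cG_{(u)}]&\le C\bar v,&\qquad|\E^*[\xi_i^-|\cG_{(u)}]|&\le Cv,\\
\E^*[(\xi_i^+)^2|\cG_i]&\le C\bar v,&|\E^*[\xi_i^+|\cG_i]|&\le Cv,
\end{aligned}
\end{equation}
where the conditional means come from the drift alone. By successive conditioning,
\begin{equation}\label{xi4}
\E^*[(\xi_i^-)^2(\xi_k^+)^2]\le C\bar v^2\quad\text{if } i=k \text{ or if } i,k \text{ lie in different triples.}
\end{equation}

\textbf{Step 2.} Write $\langle\cdot\rangle_I$ for an average over $I$. Each of $\langle\xi^-\xi^+\rangle_I$ and $\langle\xi^\pm\rangle_I$ is an average, over at least $1/(Cv)$ triples, of within-triple averages $\zeta_u$. The variables $\zeta_u-\E^*[\zeta_u|\cG_{(u)}]$ are orthogonal. Hence the $L^2(\P^*)$ norm of the average is at most
$$C\sqrt v\max_u\|\zeta_u\|_2+\max_u\|\E^*[\zeta_u|\cG_{(u)}]\|_2.$$
By \eqref{xi}, $|\E^*[\xi_i^-\xi_i^+|\cG_{(u)}]|\le Cv\sqrt{\bar v}$. With \eqref{xi} and \eqref{xi4} we deduce
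\begin{equation}\label{avg}
\|\langle\xi^-\xi^+\rangle_I\|_2\le C\bar v\sqrt v,\qquad\|\langle\xi^\pm\rangle_I\|_2\le C\sqrt{v\bar v},
\end{equation}
and the same bounds hold for $I'$.

\textbf{Step 3.} We have $m_j\{T_j-T_j(U)\}=S_1+S_2$, where
\begin{align*}
S_1&=\sum_{i,k}\one\{i\sim_jk\}(U_i-U_k)(\xi_i^-+\xi_i^+-\xi_k^--\xi_k^+),\\
S_2&=\sum_{i,k}\one\{i\sim_jk\}(\xi_i^--\xi_k^-)(\xi_i^+-\xi_k^+).
\end{align*}
The $\xi$'s are independent of the $Y_i$ of the middle blocks, so Lemma~\ref{lem:var} applies conditionally on them. The sum $S_1$ is conditionally centered by antisymmetry, and \eqref{pair} and \eqref{xi} give $\E^*S_1^2\le Cm_j(r_j+\alpha)\bar v$. By \eqref{xi4}, the conditional variance of $S_2$ has expectation at most $Cm_j\bar v^2$. The conditional mean of $S_2$ is
$$\P(1\sim_j2)\,|I||I'|\,\big\{\langle\xi^-\xi^+\rangle_I+\langle\xi^-\xi^+\rangle_{I'}-\langle\xi^-\rangle_I\langle\xi^+\rangle_{I'}-\langle\xi^+\rangle_I\langle\xi^-\rangle_{I'}\big\},$$
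which has $L^1$ norm at most $Cm_j\bar v\sqrt v$ by \eqref{avg}. Altogether,
$$\E^*|T_j-T_j(U)|\le C\Big\{\frac{r_j+\alpha+\bar v}{\sqrt{m_j}}+\bar v\sqrt v\Big\}.$$
The last inequality in \eqref{vfacts} finishes the proof.
\end{proof}

We now take $\alpha=a^2$, so that \eqref{alpha} holds under both hypotheses. Fix $A$ so that $\P(G'^c)\le\beta/4$. Let $j$ attain $\rho=\rho_n(C_0)$, where $C_0\geq 1$ is chosen below. None of the constants above depends on $C_0$.

Under $\mathcal H_0$, \eqref{TV} and Lemma~\ref{lem:T} give $\E^*|T_j|\le C\rho$ on $G'$. With $C_1=4C/\beta$, the test rejects with probability at most $\beta/2$.

Under $\mathcal H_1$, we use $T_j(U)\ge\frac12T_j(\epsilon)-T_j(\phi(Q))$. By \eqref{TV}, $T_j(\epsilon)$ has mean at least $a^2/K$ and variance at most $Ka^4/m_j$, while $T_j(\phi(Q))$ has mean at most $Kr_j$. Hence, on $G'$,
$$T_j\ge\frac{a^2}K-\Delta,\qquad\E^*|\Delta|\le C\big\{\rho+a^2(m_j^{-1/2}+\sqrt v)\big\}\le Ca^2\big(C_0^{-1/2}+n^{-1/4}\big),$$
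because $a^2\ge C_0\rho$ and $m_j\ge C_0$. The critical value is at most $C_1a^2/C_0$. For $C_0$ and $n$ large, Markov's inequality shows that the test accepts with probability at most $\beta/2$. \qed

\subsection{Estimates for a Gaussian prior}\label{sec:prior}
For a positive definite matrix $S$ and a symmetric matrix $H$, let $\|H\|_S$ be the Frobenius norm of $S^{-1/2}HS^{-1/2}$. We use two standard facts. First, the total variation distance satisfies
\begin{equation}\label{gauss}
d_{TV}\big(\cN(0,S),\cN(0,S+H)\big)\le2\|H\|_S.
\end{equation}
This is trivial if $\|H\|_S\ge1/2$. Otherwise it follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Second, suppose that $H$ is supported on $I_*\times I_*$ and that $z^TSz\ge\sum_{i\in I_*}z_i^2/\theta_i$ for all $z$. Then
\begin{equation}\label{frob}
\|H\|_S^2\le\sum_{i,k}\theta_i\theta_kH_{ik}^2,
\end{equation}
because the map $z\mapsto(\theta_i^{-1/2}(S^{-1/2}z)_i)_{i\in I_*}$ is a contraction.

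For the lower bounds, the bits are fair and independent, and $X$ is a standard Brownian motion with $X_0\sim\cN(0,1)$. Its covariance matrix is $\Omega=(1+t_i\wedge t_k)_{i,k}$. For $z\in\mathbb R^n$ let $F(t)=\sum_{i:t_i\ge t}z_i$. Since $z_i=F(t_i)-F(t_{i+1})$,
\begin{equation}\label{Om}
z^T\Omega z=\int_{-1}^\infty F(t)^2dt\ge\frac1{4n}\sum_iz_i^2.
\end{equation}
Let $j_*$ be the first $j\ge j_0$ with $m_j\le2/v$. If $j_*=j_0$, then $nv\le4$. By \eqref{vfacts} and \eqref{v},
\begin{equation}\label{jstar}
r_j>v\ \text{ for } j_0\le j<j_*,\qquad\sum_{j_0\le j<j_*}\frac{m_j}{r_j}\le\frac2{v^2}.
\end{equation}
With independent standard normal variables $g$ and $g'$, define
$$\phi_0(q)=\sum_{j_0<j\le j_*}\sqrt{\tau_j}\,g_{j,q^{[j]}},\qquad\phi_1(q)=\phi_0(q)+a\,g'_{q^{[J]}},$$
where $\tau_j=(r_{j-1}-r_j)/4$ for $j<j_*$ and $\tau_{j_*}=r_{j_*-1}/4$. If $j_*=j_0$, then $\phi_0=0$. The function $\phi_1$ is used only when $J>j_0$ and $a^2\le r_{J-1}/4$.

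\begin{lemma}\label{lem:class}
Each of $\phi_0$ and $\phi_1$ belongs to $\Phi(r)$ with probability at least $1-4/n$.
\end{lemma}
\begin{proof}
Fix $j\ge j_0$, and let $f$ be the sum of the terms of level greater than $j$. Its pointwise variance $\bar\tau$ is at most $r_j/2$, and $R_j\le\int f^2$. This integral is an average of $2^j$ independent variables with mean $\bar\tau$ and, by Jensen's inequality, variance at most $2\bar\tau^2$. It therefore exceeds $r_j$ with probability at most $2^{1-j}$. The sum of these probabilities over $j\ge j_0$ is at most $4/n$. For $j=j_0$ the function $f$ is the whole of $\phi_0$ or $\phi_1$, so the bound $\int f^2\le r_{j_0}$ also covers the levels $j<j_0$.
\end{proof}

Let $\Sigma$ be the covariance matrix of $(X_{t_i}+\phi_0(Q_i))_i$ given the $Q_i$, so that $\Sigma\succeq\Omega$. Suppose that $j_*>j_0$. A \emph{cell} is a value of the first $j_*$ bits, and it has probability $p_*=2^{-j_*}$. Note that $np_*\le1/2$ and $n^2p_*\le2/v$. Call an index \emph{paired} if another index lies in its cell, and \emph{single} otherwise.

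For a single index $l$, let $j_l<j_*$ be the greatest number of leading bits that $Q_l$ shares with another $Q_k$. The terms of $\phi_0(Q_l)$ of level greater than $j_l\vee j_0$ appear in no other observation. Their total variance is $\lambda_l=r_{j_l\vee j_0}/4>v/4$. Also $\tau_{j_*}>v/4$. Writing $z(\cC)$ for the sum of the $z_i$ over a set $\cC$, we obtain
\begin{equation}\label{Sig}
z^T\Sigma z\ge\int_{-1}^\infty F^2+\sum_{l\text{ single}}\lambda_lz_l^2+\frac v4\sum_{\cC}z(\cC)^2,
\end{equation}
where $\cC$ runs over the cells that contain paired indices. Since $\P(j_l\vee j_0=j)\le2m_j/n$, \eqref{jstar} gives
\begin{equation}\label{counts}
\E\sum_{l\text{ single}}\frac1{\lambda_l}\le\frac{16}{v^2},\qquad\E\,\#\{\text{paired indices}\}\le n^2p_*\le\frac2v.
\end{equation}
The next lemma says that every paired observation behaves as if it had an independent error, with a variance that is typically at least of order $v$.

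\begin{lemma}\label{lem:forest}
Let $J\ge j_*$ and $0<\varepsilon\le1/64$. There is an event $G_*$, determined by the $Q_i$, with $\P(G_*^c)\le K\varepsilon$ and the following property. On $G_*$ there are a set $I_*$, containing every $i$ such that $i\sim_Jk$ for some $k\ne i$, and numbers $\theta_i>0$ such that
$$z^T\Sigma z\ge\sum_{i\in I_*}\frac{z_i^2}{\theta_i}\ \text{ for all } z,\qquad\E\Big[\one_{G_*}\sum_{i\ne k,\ i\sim_Jk}\theta_i\theta_k\Big]\le\frac{Km_J}{\varepsilon^2v^2}.$$
\end{lemma}
\begin{proof}
Let $h=\varepsilon v$. If $nh\le1$, take all indices and $\theta_i=4n\le4/h$, and use \eqref{Om}. Assume from now on that $nh>1$. Then $nv>4$, so $j_*>j_0$. We take for $I_*$ the set of paired indices.

\textbf{Step 1: a deterministic inequality.} Order the paired indices by time, and split them into \emph{runs} by cutting at every time gap longer than $h$. For a run $\cR$, let $\cN(\cR)$ be its time span extended by a margin $h/2$ on each side. These intervals are disjoint. Take $t$ in the left margin and $t'$ in the right margin. Then $F(t)-F(t')$ equals $z(\cR)$ plus the sum of the $z_l$ over the single indices with $t\le t_l<t'$. Averaging over $t$ and $t'$,
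\begin{equation}\label{run}
|z(\cR)|\le\Big(\frac4h\int_{\cN(\cR)}F^2\Big)^{1/2}+\sum_{l\text{ single},\ t_l\in\cN(\cR)}|z_l|.
\end{equation}
Form the bipartite multigraph whose vertices are the runs and the cells $\cC$, and in which each paired index is an edge joining its run to its cell. For a component $\Gamma$, let $|\Gamma|$ be its number of edges and $\cN(\Gamma)$ the union of the intervals of its runs.

Suppose that the graph is a forest. Delete the edge $i$ from its component $\Gamma$, and consider the part that contains the run of $i$. The sum of $z(\cR)$ over the runs of this part, minus the sum of $z(\cC)$ over its cells, equals $z_i$, since every other edge cancels. The component has at most $|\Gamma|$ runs and at most $|\Gamma|$ cells. By \eqref{run} and the Cauchy--Schwarz inequality, $z_i^2\le\Lambda_\Gamma\cE_\Gamma$, where
$$\Lambda_\Gamma=\frac{8|\Gamma|}h+\sum_{t_l\in\cN(\Gamma)}\frac1{\lambda_l},\qquad\cE_\Gamma=\int_{\cN(\Gamma)}F^2+\sum_{t_l\in\cN(\Gamma)}\lambda_lz_l^2+\frac v4\sum_{\cC\in\Gamma}z(\cC)^2,$$
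and $l$ ranges over single indices. By \eqref{Sig}, $\sum_\Gamma\cE_\Gamma\le z^T\Sigma z$. So the first claim holds with $\theta_i=|\Gamma|\Lambda_\Gamma$ for $i\in\Gamma$.

\textbf{Step 2: the graph is a forest with high probability.} Consider the multigraph on the cells that has one edge for every two consecutive indices of a run. It has the same number of components as the bipartite graph, and the same difference between the numbers of edges and vertices. So one graph has a cycle if and only if the other has, counting loops and double edges as cycles.

A cycle of length $b\ge1$ in the new graph gives distinct cells $\cC_1,\dots,\cC_b$ and indices $i_u,k_u\in\cC_u$ with $0<|t_{k_u}-t_{i_{u+1}}|\le h$, where $i_{b+1}=i_1$. We cannot have $i_u=k_u$ for all $u$, since distinct links between consecutive indices cannot close up. We may therefore assume that $i_1\ne k_1$. Whenever $i_u=k_u$, select a second index in $\cC_u$. We obtain $b$ disjoint pairs of indices, each within one cell, which for given indices has probability $p_*^b$.

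There are at most $2^b$ choices for the set of $u$ with $i_u=k_u$, and $n$ choices for $k_1$. For each $u=2,\dots,b$, there are at most $2nh$ choices for $i_u$ and $n$ for the second index. Finally there are at most $2nh$ choices for $i_1$. The probability of a cycle is thus at most
$$\sum_{b\ge1}(4n^2hp_*)^b\le\sum_{b\ge1}(8\varepsilon)^b\le16\varepsilon.$$

\textbf{Step 3: the components are small.} Fix $i\ne k$, condition on $i\sim_Jk$, and explore the component $\Gamma$ of $i$. First reveal the cell of $i$ and its members, whose number has the law $2+\mathrm{Bin}(n-2,p_*)$. Then process the discovered paired indices one at a time. To process an index, go through its at most $2nh$ neighbors within time $h$. For each neighbor whose cell is not yet revealed, reveal that cell and all its members.

At most $n$ cells are ever revealed, and their total mass is at most $1/2$. Hence the unrevealed indices fall in a newly revealed cell independently, with conditional probability at most $2p_*$. A neighbor with $b$ companions in its cell adds at most $2b$ paired indices, also when $b=0$. The number $\chi$ of indices added in one step therefore satisfies
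$$\E[e^{\chi/2}\,|\,\text{past}]\le\exp\{4n^2hp_*(e-1)\}\le\exp\{8\varepsilon(e-1)\}\le e^{1/4}.$$
If $|\Gamma|>y$ for an integer $y$, then more than $y$ indices have been discovered after $y$ steps. By Markov's inequality this has probability at most $Ke^{-y/4}$. Consequently $\E[|\Gamma|^4\,|\,i\sim_Jk]\le K$.

\textbf{Step 4: conclusion.} Let $G_*$ be the event that the graph is a forest, that at least $n/2$ indices are single, and that $\sum_l1/\lambda_l\le1/(\varepsilon v^2)$. By Step 2, \eqref{counts} and $nh>1$, we have $\P(G_*^c)\le K\varepsilon$.

Condition on the set of paired indices, on their states, and on the multiset of the $\lambda_l$. This determines the graph, the event $G_*$ and the relation $\sim_J$. By symmetry, the $\lambda_l$ are then assigned to the single indices by a uniform random permutation. On $G_*$, the numbers $1/\lambda_l$ are at most $4/v$ and have average at most $2/(\varepsilon nv^2)$. The set $\cN(\Gamma)$ contains at most $2nh|\Gamma|$ observation times. Hence the sum in $\Lambda_\Gamma$ has conditional mean at most $4|\Gamma|/v$. Draws without replacement are negatively correlated, so its conditional variance is at most $16|\Gamma|/v^2$.

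If $i\sim_Jk$, then $\theta_i=\theta_k$, and the conditional mean of $\theta_i\theta_k$ is thus at most $K|\Gamma|^4/h^2$ on $G_*$. Step 3 and $\sum_{i\ne k}\P(i\sim_Jk)\le m_J$ give the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}: lower bound}
Let $x=\beta/2$, $0<c\le\sqrt x/8$ and $a^2=c\rho_n(x)$. Let $J$ be the first $j\ge j_0$ such that $r_j<4a^2$ or $m_j<x$. If $m_J\ge x$, then $\rho_n(x)\le r_J+v/\sqrt{m_J}$ and $r_J<4a^2\le\rho_n(x)/2$. Therefore
\begin{equation}\label{asmall}
m_J\ge x\quad\Longrightarrow\quad a^2\le\frac{2cv}{\sqrt{m_J}},\quad r_J<v,\quad J\ge j_*,
\end{equation}
where the last statement follows from \eqref{jstar}. We choose a prior for each hypothesis and bound the total variation distance $d_{TV}$ between the resulting laws of the data. Under the alternative, $\phi=\phi_0$ and $\epsilon\sim\cN(0,a^2)$ is independent of $Q$.

\smallskip
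\textbf{Case $J=j_0$.} Here $m_J\ge x$, so \eqref{asmall} gives $j_*=j_0$. Hence $\phi_0=0$, $nv\le4$ and $a^2\le Kcn^{-3/2}$. Under the null take $\phi=0$. The covariance matrices are $\Omega$ and $\Omega+a^2\mathrm{Id}$. By \eqref{gauss}--\eqref{Om}, $d_{TV}\le8n^{3/2}a^2\le Kc$.

\smallskip
\textbf{Case $J>j_0$.} By the minimality of $J$ we have $a^2\le r_{J-1}/4$. Under the null take $\phi=\phi_1$ and $\epsilon=0$. Given the $Q_i$, the prices are centered Gaussian, with covariance $S=\Sigma+a^2\mathrm{Id}$ under the alternative and $S+H$ under the null, where
$$H_{ik}=a^2\,\one\{i\sim_Jk,\ i\ne k\}.$$
If $m_J<x$, then $d_{TV}\le\P(H\ne0)\le m_J<\beta/2$. If $m_J\ge x$, then \eqref{gauss}, \eqref{frob}, Lemma~\ref{lem:forest} and \eqref{asmall} give
$$d_{TV}\le K\varepsilon+2\Big(\frac{Ka^4m_J}{\varepsilon^2v^2}\Big)^{1/2}\le K\varepsilon+\frac{Kc}\varepsilon.$$

Choose $\varepsilon$ and then $c$ small, so that $d_{TV}\le\beta/2$ in all cases. By Lemma~\ref{lem:class}, every test has a sum of worst-case errors at least $1-d_{TV}-8/n\ge1-\beta$. Finally, $\rho_n$ is nondecreasing in its argument and $\mathrm{Err}_n$ is nonincreasing in $\delta$. Both inequalities of the theorem are therefore preserved when $C_0$ is increased, and one constant serves for both. \qed

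\subsection{Proof of Theorem \ref{thm:vol}}
\textbf{Upper bound.} We use only \eqref{alpha} with $\alpha=0$, and we first treat the second half of the sample. For the $u$-th usable block $B$, write $\widehat x_u=x_u+\mu+\zeta_u$, where $x_u=\overline X(B)$ and $\zeta_u=\eta(B)-\mu$. Then
$$\mathsf q(\widehat x)=\mathsf q(x)+\sum_uc_u\zeta_u+\mathsf q(\zeta),\qquad c_u=\frac{\partial\mathsf q}{\partial x_u}(x).$$

\emph{The price term.} Condition on the $Q_i$. The right ends of the usable blocks cut $(t_{n'},1]$ into intervals of lengths $\delta_1,\dots,\delta_{\bar u+1}$. We have $x_u=X_0+\int F_u\,dX$, where $F_u$ is a left-continuous step function that decreases from $1$ to $0$ across the $u$-th usable block. Let $f_u=F_u-F_{u-1}$ and $g_u=F_{u+1}-F_{u-2}$. These functions take values in $[0,1]$ and are supported in the intervals numbered $u-2$ to $u+1$. Moreover $g_u=1$ wherever $f_u\ne0$. Integration by parts gives
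$$\mathsf q(x)=\int(F_{\bar u-1}-F_2)\,d[X]+\int H\,dX,\qquad H_t=\sum_u\Big\{g_u(t)\int_0^{t-}f_u\,dX+f_u(t)\int_0^{t-}g_u\,dX\Big\}.$$
The function $F_{\bar u-1}-F_2$ equals the indicator of $(t_{n'},1]$ outside five of the intervals. At most four values of $u$ contribute to $H_t$, so \eqref{ito} gives $\int\E H_t^2dt\le K\sum_u\delta_u^2$. Hence
\begin{equation}\label{signal}
\E\Big[\big|\mathsf q(x)-([X]_1-[X]_{t_{n'}})\big|\ \Big|\ (Q_i)\Big]\le K\Big(\sum_u\delta_u^2\Big)^{1/2}.
\end{equation}
This also holds when $\bar u\le3$, since then $\mathsf q=0$ and $\sum\delta_u^2\ge1/16$. Now $\sum\delta_u^2$ is the measure of the pairs $(t,t')$ that lie in the same interval. On the event $\{\pi\ge9/10\}$, which depends only on the $Q_i$ of the first half, a given pair does so with conditional probability at most $10^{2-n|t-t'|/\ell}$. Thus $\E[\one\{\pi\ge9/10\}\sum\delta_u^2]\le K\ell/n\le Cv$.

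\emph{The other terms.} Condition on $\cA\vee\cF_1$ and on the usability of all blocks. The pairs $(x_u,\zeta_u)$ are then independent, and on $G$ each $\zeta_u$ is centered with variance $s^2\le Av$. The form $\mathsf q(\zeta)$ contains only products $\zeta_u\zeta_{u'}$ with $0<|u-u'|\le2$, with bounded coefficients. Its second moment is at most $K\bar us^4\le Cv$, as $\bar u\le1/v$. For $4\le u\le\bar u-3$,
$$c_u=2(x_{u-1}-x_{u-2})-2(x_{u+2}-x_{u+1}).$$
The sum of the corresponding $c_u\zeta_u$ is a forward martingale in $u$ plus a backward one. By \eqref{ito}, $\E\sum_u(x_u-x_{u-1})^2\le K$. So this sum, multiplied by $\one_G$, has second moment at most $Cv$. For each of the at most six remaining values of $u$, we have $\E c_u^2\le K$, and so $\E[\one_G|c_u\zeta_u|]\le C\sqrt v$.

Together with \eqref{signal}, these bounds show that the error on the second half, multiplied by $\one_G$, has mean at most $C\sqrt v$. Neither this argument nor Lemma~\ref{lem:price} uses that the reference sample comes first in time. Both therefore apply to the first half, with $\cA$ replaced by $\cF_1\vee\sigma(Y_i:i>n')$. Lemma~\ref{lem:price} and Markov's inequality give the upper bound.

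\smallskip
\textbf{Lower bound.} Take $\phi=\phi_0$ and $\epsilon=0$, and multiply the Brownian motion of Section~\ref{sec:prior} by $\sigma$, with $\sigma^2\in\{1,1+\delta\}$ and $\delta=3c\sqrt v\le1$. Given the $Q_i$, the covariance matrices are $\Sigma$ and $\Sigma+\delta\Omega$. Since $\Omega\preceq\Sigma$, we have $\|\Omega\|_\Sigma^2\le\tr(\Sigma^{-1}\Omega)$. We claim that this trace has mean at most $K/v$.

If $j_*=j_0$, the trace equals $n\le4/v$. Otherwise, condition the Brownian motion on its values at the times of the paired indices and on a grid of $\lceil1/v\rceil+1$ equally spaced points of $[0,1]$. This gives $\Omega=\Omega_0+\Omega_1$, where $\Omega_0$ is the covariance of the conditional mean and $\Omega_1$ is the conditional covariance. As $\Omega_0\preceq\Sigma$,
$$\tr(\Sigma^{-1}\Omega_0)\le\operatorname{rank}\Omega_0\le\#\{\text{paired indices}\}+1/v+2.$$
The matrix $\Omega_1$ is supported on the single indices, and its diagonal entries are at most $v$. For $y$ supported on the single indices, \eqref{Sig} gives $y^T\Sigma^{-1}y=\sup_z(2y^Tz-z^T\Sigma z)\le\sum_ly_l^2/\lambda_l$. Hence $\tr(\Sigma^{-1}\Omega_1)\le v\sum_l1/\lambda_l$. The claim now follows from \eqref{counts}.

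By \eqref{gauss}, the two laws of the data are at total variation distance at most $Kc$, while the two values of $[X]_1$ differ by $3c\sqrt v$. With Lemma~\ref{lem:class}, the worst-case probability of an error larger than $c\sqrt v$ is at least $(1-Kc-8/n)/2$. This is at least $1/3$ for $c$ small and $n$ large. \qed

\subsection{Proofs of the corollaries}
Keeping only the first term in \eqref{v} shows that, for every profile,
\begin{equation}\label{vup}
v_n\le K\big(1/n+\sqrt{r_{j_0}/n}\big).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
For $D\le2$, \eqref{vfacts} and \eqref{vup} give $v_n\asymp1/n$. For $D>2$ the terms $m_j/r_j$ decrease geometrically, so $1\le v_n^2\sum_{j\ge j_0}m_j/r_j\asymp v_n^2n^{1+2/D}$. With \eqref{vup}, this gives $v_n\asymp n^{-1/2-1/D}$.

It remains to minimize $(m/n^2)^{2/D}+v_n/\sqrt m$ over $1\lesssim m\lesssim n$. The two terms balance at $m=n^{2(4-D)/(D+4)}$ when $D\le2$, and at $m=n^{(6-D)/(D+4)}$ when $D\ge2$. This point is admissible for $4/3\le D\le6$. For $D<4/3$ the minimum is at $m\asymp n$, and for $D>6$ it is at $m\asymp1$. Substitution gives the table.
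\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:states}]
If $\nu\le2^{j_0}$, then $v_n=1/(2m_{j_0})$ and the minimum in \eqref{rho} is attained at $j_0$. Otherwise the left side of \eqref{v} has order $nv^2+n^2v/\nu$ for $v\le1$, so $v_n\asymp\min(n^{-1/2},\nu/n^2)$. For fixed $x$, we then have $\rho_n(x)\asymp v_n\sqrt\nu/n$ if $n^2/\nu\ge x$, and $\rho_n(x)\asymp1$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
Compute $T_{j_0}$ with the zero profile, for which $v\asymp1/n$. Condition \eqref{alpha} holds with $\alpha=R$. Choose $A$ so that $\P(G'^c)\le\beta/4$. By \eqref{TV}, Lemma~\ref{lem:T} and the kurtosis condition, on $G'$ we have
$$\E^*|T_{j_0}-\E^*T_{j_0}(U)|\le Cn^{-1/4}(R+1/n),\qquad R/K\le\E^*T_{j_0}(U)\le KR.$$
So there is $K_0\ge1$, depending only on $L$, such that $T_{j_0}+1/n$ is within a factor $K_0$ of $R+1/n$ with probability at least $1-\beta/2$.

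Let $\widehat R$ be the smallest number $2^{-k}$, $0\le k\le j_0$, that is at least $1\wedge K_0(T_{j_0}+1/n)$. On the event just described,
$$R\le1\wedge(R+1/n)\le\widehat R\le2K_0^2(R+1/n).$$
Thus $\widehat R$ lies in a deterministic set of at most $K$ values. For each of them, the constant profile with that value satisfies \eqref{alpha} with $\alpha=0$. Apply the upper bound of Theorem~\ref{thm:vol} to each of these profiles with error probability $\beta/(2K)$, and take a union bound. By \eqref{vup}, the interval centered at the estimator for the constant profile $\widehat R$, with half-length $C\{n^{-1/2}+(\widehat R/n)^{1/4}\}$, has the stated properties.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
The lower bounds hold because the i.i.d.\ laws form a subclass. For the upper bounds, keep every $k$-th observation, where $k=\lceil2L\log n\rceil$, and let $\tilde n=\lfloor n/k\rfloor$. By the definition of absolute regularity and induction, the law of the retained $Y_i$ is within total variation distance $\tilde nLe^{-k/L}\le L/n$ of the product law. The process $t\mapsto X_{t\tilde nk/n}$ satisfies \eqref{X}, so both theorems apply with $\tilde n$ observations. The quadratic variation after the last retained time has mean at most $Lk/n\le2Lv_{\tilde n}$, which is negligible compared with $\sqrt{v_{\tilde n}}$.
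\end{proof}

\end{document}
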